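\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mypara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\dav}{d^{\mathrm{avg}}}
\newcommand{\dl}{d^{\lambda}}
\newcommand{\ready}{\mathsf{ready}}
\newcommand{\done}{\mathsf{done}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Limit-Average Composition Bounds\\ for Interface Simulation Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interface simulation distance measures how far one interface automaton is from refining another. We study how much it can grow when both interfaces are composed with a third one, for arbitrary error models. For the limit-average objective, the least factor $L\ge1$ that is valid for all pairs of components (which may have extra actions of their own) is $1+\gamma$, where the \emph{gain} $\gamma$ is given by a ratio game on pairs of states of the third interface. If the gain is infinite, composition separates some pair at distance zero. For discounted objectives, with unanswerable moves priced at infinity, we characterize when a finite factor exists and when the factor $1$ works for every discount. These results correct and extend the composition theorem of \v{C}ern\'y, Chmel\'ik, Henzinger and Radhakrishna, which can fail when shared outputs may be confused. For a fixed network in which only outputs may be confused, we also compute the worst limit-average distance over all implementations within given rational tolerances.
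\end{abstract}

\section{Introduction}

Interfaces are useful in system design because they let the parts of a system be implemented separately. For interface automata~\cite{AH01,AH05} this rests on a composition theorem: alternating refinement~\cite{AHKV98} of a part implies refinement of the whole. When a part meets its specification only approximately, the designer needs to know how large the resulting error of the whole can be.

\v{C}ern\'y, Chmel\'ik, Henzinger and Radhakrishna~\cite{CCHR12} made this question precise, building on simulation distances~\cite{CHR12}. In their refinement game the matching player may answer one action by another, at a price fixed by an \emph{error model}. The value of the game is the distance $d(F,F')$ from a specification $F$ to an implementation $F'$. Their main result~\cite[Theorem~8]{CCHR12} states that
\begin{equation}\label{eq:nonexp}
d(F\parallel G,F'\parallel G)\le d(F,F'),
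\end{equation}
under a restriction on the error models which, in particular, forbids cheating on the outputs of the \emph{context} $G$.

Consider the following example. The interface $F$ emits $a!$ once and stops, and $F'$ emits $b!$ once and stops. Confusing $a$ and $b$ costs $1$, and nothing else may be confused. The limit-average distance from $F$ to $F'$ is $0$. The context $G$ accepts both actions. It stops after $a?$, and emits $\mathit{alarm}!$ forever after $b?$. In the composed game the challenge $b$ must be answered by $a$, and the next challenge $\mathit{alarm}$ has no answer. So~\eqref{eq:nonexp} fails, although the hypotheses printed in~\cite{CCHR12} hold: $a$ and $b$ are outputs of the composition and are not outputs of $G$. The proof given there keeps the two copies of $G$ in the same state, which is impossible here.

One can restore~\eqref{eq:nonexp} by forbidding all errors on shared actions, but then no error ever reaches the context. We drop the restriction on error models instead, and measure how the context amplifies errors. We define a finite game on pairs of states of $G$, in which one player injects faults and the other limits their consequences. The \emph{gain} $\gamma$ is the optimal ratio of consequences to faults. Our main theorem (Theorem~\ref{thm:main}) says that, for the limit-average objective and finite $\gamma$,
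\[
d(F\parallel G,F'\parallel G)\le(1+\gamma)\,d(F,F').
\]
It also says that no smaller nonnegative number can replace $\gamma$, when $F$ and $F'$ range over all components, possibly with extra actions of their own. If $\gamma=\infty$, a pair at distance $0$ is moved to distance at least $1/(3|Q_G|^2)$, where $Q_G$ is the state set of $G$. Thus a context obeys either a linear bound or no bound that vanishes at zero, and it obeys~\eqref{eq:nonexp} exactly when $\gamma=0$.

The same game handles discounted objectives, provided an unanswerable move is priced at infinity (Remark~\ref{rem:conv} explains why this is needed). Theorem~\ref{thm:disc} characterizes the contexts that obey some linear bound, and those that obey~\eqref{eq:nonexp} for all discount factors. We do not determine the best constant for a fixed discount factor.

The gain can be infinite merely because $G$ feeds a corrupted value back to a component about which nothing is known. We therefore also consider a fixed network of specifications, with arbitrary feedback, and replace all of its components at once. If only outputs may be confused and the tolerances are rational, Theorem~\ref{thm:net} gives the exact worst-case limit-average distance and shows that it is computable. Two case studies, on bit-stream encoders and on a feedback loop, illustrate the results.

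\mypara{Related work.}
The closest work is~\cite{CCHR12}. Its journal version~\cite{CCHR14} also announces~\eqref{eq:nonexp}; our comments on hypotheses refer to the conference text. From~\cite{CCHR12} we take the idea of running a component's strategy inside the composed game, and our treatment of compatibility follows the boolean argument of~\cite{AH05}. Sufficient conditions for continuity of composition are known for quantitative modal specifications~\cite{FKLT14}, probabilistic process calculi~\cite{GLT16} and contextual metrics~\cite{DM23}. Our aim is different: we want the best bound for a given context.

Gains of finite-alphabet systems appear in control theory~\cite{TMD06}. Bloem et al.~\cite{BGHJ09} introduced ratio games to compare system errors with environment errors, and Henzinger, Otop and Samanta~\cite{HOS14} studied Lipschitz constants of transducers. Our gain adapts these ideas. Those works compare sequences of inputs and outputs. What is new here is that a ratio game determines the optimal constant for a branching distance over all components, under a composition that prunes incompatible states. The lower bounds use test processes in the spirit of~\cite{DH84}. The network theorem relies on multi-dimensional energy games~\cite{BJK10,CDHR10}.

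\section{Interface Simulation Distances and Gains}

\subsection{Broadcast Interface Automata}

A \emph{broadcast interface automaton} (BIA)~\cite{CCHR12} $F$ has a finite state set $Q_F$, an initial state, disjoint finite sets $A^I_F$ of inputs and $A^O_F$ of outputs, and transitions labelled by $A_F=A^I_F\cup A^O_F$. Each state has at most one outgoing transition for each input.

BIAs $F_1,\dots,F_l$ are \emph{composable} if no action is an output of two of them, and an action that is an output of none is an input of at most one. In the \emph{product} $F_1\otimes\dots\otimes F_l$, an action is taken jointly by all the automata that have it in their alphabet, and the others keep their states. The outputs of the product are the outputs of its factors, and its remaining actions are inputs.

A product state is an \emph{error state} if one factor enables an output which is an input of another factor and is not enabled there. A state is \emph{compatible} if no sequence of outputs, possibly empty, leads from it to an error state. The BIAs are \emph{compatible} if they are composable and the initial product state is compatible. Their \emph{composition} $F_1\parallel\dots\parallel F_l$ is then the product restricted to compatible states. The restriction removes no output transition that leaves a compatible state. For $l=2$ these are the definitions of~\cite{CCHR12}.

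\subsection{Graph Games}

Our games are played in rounds on a finite set of positions. In each round Player~1 (he) picks a move and Player~2 (she) picks an answer, each from a finite set. These choices determine the next position and the weight of the round. A weight sequence $w_0w_1\dots$ has \emph{limit average} $\liminf_n\frac1n\sum_{i<n}w_i$ and, for $0<\lambda<1$, \emph{discounted sum} $\sum_i\lambda^iw_i$. Player~1 maximizes and Player~2 minimizes.

A strategy is \emph{positional} if it depends only on the current position and, for Player~2, the current move. Fixing one leaves a finite multigraph whose edges are rounds. A closed walk \emph{under} the strategy is a nonempty closed walk in the reachable part of this graph, and a \emph{cycle} is a simple closed walk. Every finite path decomposes into cycles and one simple path. We use two known results.

\begin{theorem}[\cite{EM79,ZP96}]\label{thm:mp}
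Limit-average and discounted games have values and optimal positional strategies. In a limit-average game of value $\nu$, every cycle under such a strategy has mean weight at least $\nu$ for Player~1's strategy, and at most $\nu$ for Player~2's.
\end{theorem}

\begin{theorem}[{\cite{BJK10}, \cite[Lemmas~2 and~3]{CDHR10}}]\label{thm:energy}
Let the weights be rational vectors. Suppose that under every positional Player~2 strategy some closed walk has nonnegative total weight in every coordinate. Then Player~1 has a finite-memory strategy that keeps the partial sums uniformly bounded below in every coordinate.
\end{theorem}

In the product of the game with the memory of such a strategy, all reachable cycles are nonnegative. Hence there is $K\in\mathbb N$ such that every \emph{segment} of a conformant play has weight at least $-K$ in every coordinate.

\subsection{Quantitative Interface Simulation Games}

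The \emph{error models} $M_I$ and $M_O$ map pairs of actions to $\mathbb N\cup\{\infty\}$ and vanish on the diagonal. The number $M_I(b,a)$ or $M_O(b,a)$ is the price of answering $a$ by $b$, and $\infty$ forbids the answer. Two distinct actions are \emph{confusable} if either can answer the other in one of the models. We do not need the triangle inequality assumed in~\cite{CCHR12}.

Let $F$ and $F'$ have the same inputs and the same outputs. The game $H(F,F')$ has positions $(p,p')\in Q_F\times Q_{F'}$ and starts at the initial states. In each round Player~1 does one of the following.
\begin{itemize}
\item He takes an input $p\step{a}r$. Player~2 answers with an input $p'\step{a'}r'$ at price $M_I(a',a)<\infty$.
\item He takes an output $p'\step{b'}r'$. Player~2 answers with an output $p\step{b}r$ at price $M_O(b,b')<\infty$.
\item He passes, which keeps the position and has price $0$.
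\end{itemize}
In the first two cases the play continues from $(r,r')$. If Player~2 has no answer, she is \emph{stuck} and the payoff is $\infty$. The distances $\dav(F,F')$ and $\dl(F,F')$ are the limit-average and discounted values of the game. When they are finite, Theorem~\ref{thm:mp} applies to the subgame in which she can avoid being stuck. The distance to a composition of incompatible automata is $\infty$.

\begin{remark}\label{rem:conv}
Passing does not help Player~1, because prices are nonnegative. Counting half-rounds, as in~\cite{CCHR12}, leaves limit averages unchanged; for discounted sums it squares the discount factor and multiplies all distances by a constant.

In~\cite{CCHR12}, a stuck player pays the largest finite price forever. For limit averages this only truncates the distance, and we comment on it after Theorem~\ref{thm:main}. For discounted sums a finite penalty rules out linear bounds even when no shared action is confusable. Indeed, let $F$ perform $a?$ followed by $k$ unshared outputs, and let $F'$ do the same and then emit a shared output that $G$ never accepts. The distance from $F$ to $F'$ would be $O(\lambda^k)$. But $a?$ is pruned from $F'\parallel G$, so Player~2 is stuck in the first round of the composed game. This is why we use the penalty $\infty$.
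\end{remark}

\subsection{Context Games}

Fix a BIA $G$ and a \emph{port}, that is, a pair of disjoint finite action sets $I,O$ with $I\cap A^I_G=O\cap A^O_G=\emptyset$. Fix arbitrary error models on $I\cup O\cup A_G$. Let the integer $W\ge1$ bound their finite values, and put
\[
m=|Q_G|^2,\qquad X=O\cap A^I_G,\qquad Y=I\cap A^O_G .
\]
The actions in $X\cup Y$ are \emph{shared}, and the other actions of $G$ are \emph{private}.

A \emph{component} is a BIA with inputs $I$ and outputs $O$, and possibly further \emph{local} inputs and outputs outside $I\cup O\cup A_G$. An \emph{admissible pair} consists of components $F,F'$ with the same inputs and outputs, where $F$ is compatible with $G$. It comes with any extension of the error models in which no local action is confusable with a non-local one. Local actions matter only for the lower bounds. To apply an upper bound to given $F,F',G$, one can take the port $(A^I_F,A^O_F)$.

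For an output $x$ of a component and $g\in Q_G$, let $g\cdot x=g$ if $x\notin X$. If $x\in X$, let $g\cdot x$ be the $x$-successor of $g$, when there is one. We call $x$ \emph{safe} at $g$ if $h\cdot x$ is defined for every $h$ reachable from $g$ by zero or more private outputs. If $(p,g)$ is compatible and $p$ enables $x$, then $x$ is safe at $g$.

A \emph{fault} is a pair $(z,z')$, read as ``the specification does $z$ and the implementation does $z'$''. An \emph{output fault} has $z,z'\in O$ and price $M_O(z,z')<\infty$. An \emph{input fault} has $z,z'\in I$ and price $M_I(z',z)<\infty$. We allow $z=z'$.

The \emph{context game} $\Gamma$ has the positions $(g,g')\in Q_G\times Q_G$ and a sink called \emph{crash}. It starts with both coordinates initial. Every round has two weights, the \emph{context price} $c$ and the \emph{fault price} $e$, which are $0$ unless stated otherwise. At $(g,g')$, Player~1 has the following moves.
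\begin{itemize}
\item[(G1)] He passes.
\item[(G2)] He picks an output fault $(x,x')$ with $x$ safe at $g$, and $e$ is its price. The play goes to $(g\cdot x,g'\cdot x')$, or crashes if $g'\cdot x'$ is undefined.
\item[(G3)] He picks an input fault $(a,a')$ such that either (i) $a\notin Y$ and $a'\in Y$, or (ii) $a\in Y$, $a$ is enabled at $g'$, and $a'\ne a$. The play crashes, and $e$ is the price of the fault.
\item[(G4)] He takes a private input $g\step{a}h$. Player~2 answers with a private input $g'\step{a'}h'$, and $c=M_I(a',a)<\infty$.
\item[(G5)] He takes an output $g'\step{b'}h'$. Player~2 answers with an output $g\step{b}h$ such that $b$ and $b'$ are both private or $b=b'\in Y$, and $c=M_O(b,b')<\infty$.
\end{itemize}
After (G4) and (G5) the play goes to $(h,h')$, or crashes if there is no answer. The sink has a single loop with $c=1$ and $e=0$. We write $C_n$ and $E_n$ for the sums of $c$ and $e$ over the first $n$ rounds, and $C(\omega)$ and $E(\omega)$ for their sums over a cycle $\omega$. The \emph{gain} is
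\[
\gamma=\min_\tau\ \max_{\omega}\ \frac{C(\omega)}{E(\omega)},
\]
where $\tau$ ranges over positional Player~2 strategies and $\omega$ over cycles under $\tau$. Here $0/0=0$, and $C/0=\infty$ for $C>0$.

\subsection{Complexity}\label{sec:complexity}

For real $\kappa\ge0$, let $\Gamma_\kappa$ be the limit-average game on $\Gamma$ with weights $c-\kappa e$. By Theorem~\ref{thm:mp},
\begin{equation}\label{eq:threshold}
\gamma\le\kappa\quad\text{if and only if}\quad\text{the value of $\Gamma_\kappa$ is at most }0 .
\end{equation}
A cycle has at most $m$ rounds, so a finite gain is a fraction whose numerator and denominator are at most $mW$. Binary search therefore finds $\gamma$ by solving $O(\log(2mW))$ limit-average games of polynomial size. In particular, $\gamma$ is computable in pseudo-polynomial time~\cite{ZP96}. The conditions in parts~2 and~3 of Theorem~\ref{thm:disc} below are safety games, and are decidable in polynomial time.

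\section{Properties of Composition}

We first translate Player~2 strategies from $\Gamma$ to the composed game, and then do the same for Player~1. The two translations give the limit-average and discounted theorems. The last subsection treats networks.

\subsection{Composing Strategies}

The next lemma splits the price of a composed play into a part paid by the component and a part paid by the context.

\begin{lemma}\label{lem:upper}
Let $(F,F')$ be admissible. Let $\pi$ be a Player~2 strategy in $H(F,F')$ that is never stuck, and $\tau$ a Player~2 strategy in $\Gamma$ that never crashes. Then $F'$ is compatible with $G$, and Player~2 has a strategy in $H(F\parallel G,F'\parallel G)$ that is never stuck and has the following property. The prices of every conformant play are $u_i+c_i$, where $(u_i)$ are the prices of a play conformant to $\pi$, $(c_i,e_i)$ are the weights of a play conformant to $\tau$, and $e_i\le u_i$ for all $i$.
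\end{lemma}

\begin{proof}
We first play in $H(F\parallel G,F'\otimes G)$, whose right side is not pruned. At a position $((p,g),(p',g'))$, Player~2 keeps an auxiliary play conformant to $\pi$ that ends in $(p,p')$, and one conformant to $\tau$ that ends in $(g,g')$. Each real round extends both by one round, which is a pass unless stated otherwise. In the output cases we start from any output transition of $F'$ at $p'$ or of $G$ at $g'$, and we prove that the other automaton accepts it if it is shared.
\begin{itemize}
\item \textbf{Unshared input $a$ of $F$.} The strategy $\pi$ answers with some $a'$. If $a'\in Y$, then $a$ is not local and move (G3)(i) is available, which is impossible since $\tau$ never crashes. So $a'$ is an input of the product, and she answers with it.
\item \textbf{Private input or private output of $G$.} She submits it to $\Gamma$ as a move (G4) or (G5), and uses the answer of $\tau$, which is private too.
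\item \textbf{Output $x'$ of $F'$.} The strategy $\pi$ answers with some $p\step{x}r$. If $x'$ is local, so is $x$, and she answers with it. Otherwise $(x,x')$ is an output fault, and $x$ is safe at $g$ because $(p,g)$ is compatible. She submits the fault as a move (G2). There is no crash, so $g'\cdot x'$ is defined. She answers with $(p,g)\step{x}(r,g\cdot x)$. In this round $e_i=u_i$.
\item \textbf{Output $y\in Y$ of $G$.} She submits it as a move (G5), and $\tau$ answers with some $g\step{y}h$. Since $(p,g)$ is not an error state, $F$ has a transition $p\step{y}r$. She submits that transition to $\pi$, which answers with some $p'\step{a'}r'$. If $a'\ne y$, move (G3)(ii) would have been available at $(g,g')$. Hence $F'$ accepts $y$, and by input determinism it moves to $r'$. She answers with $(p,g)\step{y}(r,h)$, at price $0$.
\end{itemize}
In every case the price is $u_i+c_i$, and $e_i\le u_i$.

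The last two cases show that the right-hand state of a reachable position is never an error state. Every output challenge is answered, so each state reachable by outputs from such a right-hand state is again the right-hand state of a reachable position. All these states are therefore compatible. Thus $F'$ is compatible with $G$, and the strategy uses no pruned transition.
\end{proof}

\subsection{Testers}

For the converse we need components that realize the moves of Player~1 in $\Gamma$. There are three obstacles. The specification must be compatible with $G$, the components must be close to each other, and Player~2 must not profit from answers that $\Gamma$ does not offer. We deal with them by guarding each fault with a local input, charging faults to a counter, and letting each state announce its identity.

Let $B\in\mathbb N$, let $N\ge1$ be an integer, and let $\rho\in\{0,1/N\}$. Let $Z$ consist of all faults and one extra output fault $(\mathit{ok},\mathit{bad})$ of price $1$, made of two local outputs. All other local actions below are confusable with nothing.

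The \emph{testers} $T$ and $T'$ with parameters $(B,\rho)$ have the same states $(k,\theta)$. The \emph{credit} $k$ is a multiple of $1/N$ in $[0,B+W]$. The \emph{mode} $\theta$ lies in $\{\ready,\done\}\cup Y\cup Z$, and the modes in $Z$ are called \emph{armed}. The initial state is $(B,\ready)$. The transitions are the following; they keep the credit and the mode unless a change is stated.
\begin{itemize}
\item Every state $q$ has a self-loop with its own local output $\mathit{id}_q$.
\item In an unarmed mode, each input $y\in Y$ leads to mode $y$, and the local input $\mathit{reset}$ leads to mode $\ready$.
\item In mode $\ready$, the local input $\mathit{wait}$ changes the credit to $\min(k+\rho,B+W)$. For each $\zeta\in Z$ of price $e\le k$, the local input $\mathit{arm}_\zeta$ leads to $(k-e,\zeta)$.
\item In mode $(z,z')$, the tester $T$ enables $Y\cup\{z\}$ and $T'$ enables $(Y\setminus\{z\})\cup\{z'\}$. The inputs among these actions lead to mode $\ready$, and the outputs lead to mode $\done$.
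\end{itemize}

\begin{lemma}\label{lem:tester}
The pair $(T,T')$ is admissible, and $T'$ is compatible with $G$. In $H(T,T')$, Player~2 can avoid being stuck while paying at most $W$ per round and at most $B+\rho n$ in the first $n$ rounds, for all $n$.
\end{lemma}

\begin{proof}
In an unarmed mode both testers accept all of $Y$ and emit no shared output. Armed modes are entered only by local inputs. So every product state with an unarmed mode is compatible, and this includes the initial states.

Player~2 keeps the two testers in the same state. In mode $(z,z')$ she answers the input $z$ by $z'$, or the output $z'$ by $z$. She copies every other move. She pays only when leaving an armed mode, and at most the amount taken from the credit on entering it. In $n$ rounds at most $B+\rho n$ can be taken.
\end{proof}

We call the position $((q,g),(q,g'))$ of $H(T\parallel G,T'\parallel G)$ with $q=(k,\ready)$ the \emph{copy of $(g,g')$ with credit $k$}.

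\begin{lemma}\label{lem:lower}
Consider a move of $\Gamma$ at $(g,g')$ with fault price $e\le k$. From the copy of $(g,g')$ with credit $k$, Player~1 can force that either Player~2 gets stuck, or the following holds. Some non-crashing round of $\Gamma$ begins with this move, has weights $(c,e)$ and leads to a position $(h,h')$, and the play reaches the copy of $(h,h')$ with credit $k-e$ after one to three rounds of total price $c+e$.

Keeping $(g,g')$, he can also play $\mathit{wait}$ in one round of price $0$. If $k\ge1$, he can spend one unit of credit to make her pay $1$ within three rounds or get stuck.
\end{lemma}

\begin{proof}
Suppose that $T$ and $T'$ are ever in different states $q\ne q'$. Then Player~1 plays $\mathit{id}_{q'}$, and Player~2 is stuck. We may therefore assume that she keeps their states equal. A local input can be answered only by itself, and does not move $G$.

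We next check that the inputs used below are not pruned from $T\parallel G$. States with an unarmed mode are compatible. Let $q$ have mode $(z,z')$. The tester $T$ accepts all of $Y$ in $q$, and an output path from $(q,g)$ stays in this mode only along $\mathit{id}_q$ and private outputs of $G$. Hence $(q,g)$ is compatible whenever $z$ is an input, or an output that is safe at $g$.

We now go through the moves.
\begin{itemize}
\item[(G1)] He plays $\mathit{reset}$.
\item[(G2)] He plays $\mathit{arm}_{(x,x')}$. If $g'\cdot x'$ is undefined, the target on the right is an error state, so that transition is pruned and she is stuck. Otherwise, unless she is already stuck, he plays $x'$, and $T'$ enters mode $\done$. The only answer that takes $T$ to this mode is $x$. It costs $e$ and leaves the contexts at $(g\cdot x,g'\cdot x')$. He then plays $\mathit{reset}$.
\item[(G3)] He plays $\mathit{arm}_{(a,a')}$. In case (ii), $T'$ would refuse the output $a$ enabled at $g'$, so the arming transition is pruned on the right. In case (i) he continues with $a$, which takes $T$ to mode $\ready$. All inputs enabled by $T'$ lie in $Y$, so they are not inputs of the composition. Any answer leaves $T'$ armed. In both cases she gets stuck.
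\item[(G4)] He plays the private input. In mode $\ready$, the enabled inputs of $T'$ are local or shared. Her answer must therefore be a private input of $G$, as in $\Gamma$.
\item[(G5)] He plays the output $b'$ of $G$. In mode $\ready$ the only output of $T$ is local, so her answer $b$ is an output of $G$. The resulting modes agree only if $b$ and $b'$ are both private or $b=b'\in Y$, as in $\Gamma$. He then plays $\mathit{reset}$.
\end{itemize}
The claim about $\mathit{wait}$ is immediate. For the last claim he treats $(\mathit{ok},\mathit{bad})$ as in (G2).
\end{proof}

\subsection{Limit-Average Composition}

We are now ready for the main theorem. For the lower bound, Player~1 waits before each fault for a time proportional to its price. This keeps the distance between the testers small on every branch of the game, and makes the rounds spent on arming and resetting harmless.

\begin{theorem}\label{thm:main}
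For every BIA $G$, every port and all error models, the gain $\gamma$ has the following properties.
\begin{enumerate}
\item If $\gamma<\infty$, then every admissible pair satisfies
\[
\dav(F\parallel G,F'\parallel G)\le(1+\gamma)\,\dav(F,F').
\]
\item If $0\le\kappa<\gamma$, there are admissible pairs with $\dav(F,F')$ arbitrarily small and
\[
\dav(F\parallel G,F'\parallel G)>(1+\kappa)\,\dav(F,F').
\]
\item If $\gamma=\infty$, there is an admissible pair with $\dav(F,F')=0$ and $\dav(F\parallel G,F'\parallel G)\ge1/(3m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We may assume that $\dav(F,F')$ is finite. Let $\pi$ be optimal in $H(F,F')$, and let $\tau$ attain $\gamma$. The crash loop has ratio $\infty$, so $\tau$ never crashes. Decomposing a play into cycles gives $C_n\le\gamma E_n+mW$. Under the strategy of Lemma~\ref{lem:upper},
\[
\sum_{i<n}(u_i+c_i)\le(1+\gamma)\sum_{i<n}u_i+mW .
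\]
Divide by $n$ and take the lower limit.

\smallskip
2. By~\eqref{eq:threshold}, the game $\Gamma_\kappa$ has a value $\delta>0$. An optimal positional strategy $\sigma$ of Player~1 ensures $C_n-\kappa E_n\ge\delta n-K$ for a constant $K$ and all $n$. Take any integer $N>6(1+\kappa)/\delta$ and the testers with parameters $(0,1/N)$. By Lemma~\ref{lem:tester}, $\dav(T,T')\le1/N$.

In the composed game, Player~1 simulates $\sigma$ by Lemma~\ref{lem:lower}. Before a move of fault price $e$ he plays $\mathit{wait}$ exactly $Ne$ times, which provides the credit. Suppose that Player~2 is never stuck. Then the first $n$ rounds of $\Gamma$ have total real price $P_n=C_n+E_n$ and take $R_n$ real rounds, where
\[
n\le R_n\le3n+NE_n\le(3+NW)\,n .
\]
Consequently
\[
P_n-\frac{1+\kappa}{N}R_n\ \ge\ C_n-\kappa E_n-\frac{3(1+\kappa)}{N}\,n\ \ge\ \frac{\delta n}{2}-K .
\]
The differences $R_{n+1}-R_n$ are bounded, so the limit average of the play equals $\liminf_nP_n/R_n$. We conclude that
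\[
\dav(T\parallel G,T'\parallel G)\ge\frac{1+\kappa}{N}+\frac{\delta}{2(3+NW)}>(1+\kappa)\,\dav(T,T').
\]

3. Let $\sigma$ be an optimal positional strategy of Player~1 in $\Gamma_{mW}$, whose value is positive by~\eqref{eq:threshold}. Every cycle $\omega$ under $\sigma$ satisfies $mW\ge C(\omega)>mW\cdot E(\omega)$. Thus $E(\omega)=0$ and $C(\omega)\ge1$. By cycle decomposition, a conformant play that has not crashed after $n$ rounds has $E_n\le(m-1)W$ and $C_n\ge(n-m)/m$.

Take the testers with parameters $(mW,0)$, whose distance is $0$ by Lemma~\ref{lem:tester}. The remaining credit always covers the next move of $\sigma$, so Player~1 simulates $\sigma$ without waiting. Either Player~2 gets stuck, or for every $n$ she pays at least $(n-m)/m$ within $3n$ rounds.
\end{proof}

All three parts remain true if the distances are truncated at a common constant that is at least $1$, as in the convention of~\cite{CCHR12}. For part~2, choose also $N>1+\kappa$.

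\subsection{Discounted Composition}

Discounted sums are sensitive to the beginning of a play, so conditions on cycles give way to conditions on prefixes.

\begin{theorem}\label{thm:disc}
The following hold for every BIA $G$, every port and all error models.
\begin{enumerate}
\item Let $\kappa\ge0$, and suppose that Player~2 can ensure $C_n\le\kappa E_n$ for all $n$ in $\Gamma$. Then $\dl(F\parallel G,F'\parallel G)\le(1+\kappa)\,\dl(F,F')$ for all $\lambda$ and all admissible pairs.
\item The inequality $\dl(F\parallel G,F'\parallel G)\le\dl(F,F')$ holds for all $\lambda$ and all admissible pairs if and only if she can ensure $C_n=0$ for all $n$.
\item Fix $\lambda$. There is a finite $L\ge1$ with $\dl(F\parallel G,F'\parallel G)\le L\,\dl(F,F')$ for all admissible pairs if and only if she has a strategy that never crashes and ensures $C_n=0$ whenever $E_n=0$. In that case $L=1+\lambda W/(1-\lambda)$ works.
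\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds we assume $\dl(F,F')<\infty$ and apply Lemma~\ref{lem:upper} with an optimal $\pi$. Since $\sum_i\lambda^ie_i\le\sum_i\lambda^iu_i\le\dl(F,F')$, it suffices to bound $\sum_i\lambda^ic_i$ by the appropriate multiple of $\sum_i\lambda^ie_i$.

\smallskip
1. The given strategy never crashes, because the crash loop increases $C_n$ and not $E_n$. Summation by parts gives
\[
\sum_{i\ge0}\lambda^i(c_i-\kappa e_i)=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}(C_n-\kappa E_n)\le0 .
\]

2. Sufficiency is part~1 with $\kappa=0$. If Player~2 loses this safety game, then Player~1 can force a crash or a round with $c>0$ within $m$ rounds. Put $B=mW$ and take the testers with parameters $(B,0)$, so that $\dl(T,T')\le B$ for all $\lambda$. Player~1 simulates his strategy by Lemma~\ref{lem:lower}, and then spends the remaining credit unit by unit. Unless Player~2 gets stuck, she pays at least $B+1$ within $3(m+B)$ rounds. The composed distance is thus at least $\lambda^{3(m+B)}(B+1)$, which exceeds $B$ when $\lambda$ is close to $1$.

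\smallskip
3. Suppose that she has such a strategy. If all $e_i$ vanish, so do all $c_i$. Otherwise let $j$ be the first round with $e_j\ge1$. No round has two positive weights, so $c_i=0$ for $i\le j$, and
\[
\sum_i\lambda^ic_i\le\frac{\lambda^{j+1}W}{1-\lambda}\le\frac{\lambda W}{1-\lambda}\sum_i\lambda^ie_i .
\]
Suppose that she has none. Her goal is a safety condition once we add a bit recording whether $E_n>0$. So within $2m$ rounds Player~1 can force a crash, or a prefix with $C_n>0=E_n$. He simulates this strategy against the testers with parameters $(0,1/N)$, playing $\mathit{wait}$ exactly $Ne$ times before a move of fault price $e$. A crash leaves Player~2 stuck. In the other outcome he has not waited, and she pays at least $1$ within $6m$ rounds. The composed distance is therefore at least $\lambda^{6m}$, for every $N$. Prices are integers, so by Lemma~\ref{lem:tester} she pays nothing in the first $N-1$ rounds of $H(T,T')$. Hence $\dl(T,T')\le\lambda^{N-1}W/(1-\lambda)$, which tends to $0$ as $N$ grows.
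\end{proof}

The simplest case of gain zero is a corrected form of the theorem of~\cite{CCHR12}.

\begin{corollary}
If no shared action is confusable with another action, then~\eqref{eq:nonexp} holds for all admissible pairs, both for $\dav$ and for every $\dl$.
\end{corollary}

\begin{proof}
Move (G3) is never available. In (G2), either $x=x'$ or neither action is shared. By copying the transitions in (G4) and (G5), Player~2 keeps the play at positions $(g,g)$, with $C_n=0$. Apply Theorems~\ref{thm:main} and~\ref{thm:disc}.
\end{proof}

\subsection{Networks}

We now fix compatible specifications $F_1,\dots,F_l$, their composition $S=F_1\parallel\dots\parallel F_l$, and rational tolerances $\varepsilon_1,\dots,\varepsilon_l\ge0$. The model $M_O$ is arbitrary, but we assume that inputs are \emph{exact}: $M_I(b,a)=\infty$ for $b\ne a$. The best possible guarantee for the network is
\[
\Omega=\sup\bigl\{\dav(S,F_1'\parallel\dots\parallel F_l')\ :\ \dav(F_i,F_i')\le\varepsilon_i\text{ for all }i\bigr\},
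\]
where $F_i'$ ranges over all BIAs with the inputs and outputs of $F_i$.

We eliminate the unknown implementations by following the specification states that they are matched with. The \emph{network game} $\Delta$ has a crash sink and positions $(s,t)$, where $s$ is a state of $S$ and $t=(t_1,\dots,t_l)$ is any state of $F_1\otimes\dots\otimes F_l$. It starts at the initial states. Player~1 passes at price $0$, or makes one of two moves.
\begin{itemize}
\item He takes an input $s\step{a}\hat s$ of $S$. The component $i$ that has $a$ in its alphabet takes its $a$-transition from $t_i$. The \emph{action} of the round is $a$, and the price is $0$.
\item He picks a \emph{sender} $i$, an output transition $t_i\step{x}\hat t_i$, and an output $x'$ of $F_i$ with $e=M_O(x,x')<\infty$. Every component $j$ that has $x'$ as an input takes its $x'$-transition from $t_j$. Player~2 answers with an output $s\step{b}\hat s$ at price $M_O(b,x')<\infty$. The action of the round is $x'$.
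\end{itemize}
The chosen transitions determine the next position. If a required transition or answer is missing, the round has price $0$ and the play crashes.

Component $i$ \emph{takes part} in a round if the action lies in its alphabet. Its \emph{slack} is $\varepsilon_i-e$ if it is the sender, $\varepsilon_i$ if it takes part otherwise, and $0$ if it does not take part. The crash loop has price $\infty$ and all slacks $0$. A closed walk is \emph{affordable} if every component has nonnegative total slack on it.

\begin{theorem}\label{thm:net}
For compatible $F_1,\dots,F_l$, exact inputs and rational tolerances,
\[
\Omega=\min_\tau\ \sup\{\text{mean price of }\omega\ :\ \omega\text{ is an affordable closed walk under }\tau\},
\]
where $\tau$ ranges over positional Player~2 strategies in $\Delta$. This number is rational or $\infty$, and it is computable.
\end{theorem}

\begin{proof}
Denote the right-hand side by $\Omega^*$. Passing is affordable, so $\Omega^*\ge0$.

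\mypara{Upper bound.}
Assume $\Omega^*<\infty$ and let $\tau$ attain it. Then $\tau$ never crashes. Let $F_i'$ be implementations within the tolerances, and let $\pi_i$ be optimal and positional in $H(F_i,F_i')$. We first play against the unpruned product of the $F_i'$. At a position $(s,t')$, Player~2 remembers a state $t$ such that $(s,t)$ is reachable under $\tau$ and each $(t_i,t_i')$ is reachable under $\pi_i$.

She submits an input challenge $a$ to $\Delta$. There is no crash, so the relevant $t_i$ enables $a$. She submits this transition to $\pi_i$ and uses its answer, whose label is $a$ because inputs are exact.

Now consider any output transition of some $F_i'$ at $t_i'$, with label $x'$. The strategy $\pi_i$ answers it with some $t_i\step{x}\hat t_i$, and this defines a move of $\Delta$. There is no crash, so every receiver $j$ enables $x'$ at $t_j$. She submits that input to $\pi_j$. Its answer has label $x'$, so $F_j'$ accepts $x'$, and by input determinism this answer is the transition taken in the product. She then uses the answer of $\tau$ in $S$.

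As in Lemma~\ref{lem:upper}, no reachable $t'$ is an error state and all outputs are answered. So every reachable $t'$ is compatible, and the strategy works against $F_1'\parallel\dots\parallel F_l'$.

The triples $(s,t,t')$ form a finite graph. A reachable cycle in it projects to a closed walk $\omega$ under $\tau$ with the same prices. Suppose that component $i$ takes part in $r_i>0$ of its rounds. These rounds project to a closed walk under $\pi_i$, whose total price is at most $\varepsilon_ir_i$ by Theorem~\ref{thm:mp}. So the total slack of $i$ is nonnegative, as it also is when $r_i=0$. Thus $\omega$ is affordable, and the cycle has mean price at most $\Omega^*$. Hence $\Omega\le\Omega^*$.

\mypara{Lower bound.}
Let $\beta$ be rational with $0<\beta<\Omega^*$. Give each round of $\Delta$ the vector consisting of its $l$ slacks and its price minus $\beta$, and give the crash loop the zero vector. By the definition of $\Omega^*$, Theorem~\ref{thm:energy} applies. We obtain a Player~1 strategy $\sigma$ and $K\in\mathbb N$ such that every segment of a conformant play has weight at least $-K$ in each coordinate.

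Let $D$ be a common denominator of the tolerances. The states of $F_i'$ are the pairs $(q,k)$, where $q\in Q_{F_i}$ and $k\in[0,K]$ is a multiple of $1/D$. Initially $q$ is the initial state of $F_i$ and $k=K$. The transitions are
\begin{align*}
(q,k)&\step{a}(r,\min(K,k+\varepsilon_i))&&\text{for each input }q\step{a}r\text{ of }F_i,\\
(q,k)&\step{x'}(r,\min(K,k+\varepsilon_i-e))&&\text{for each output }q\step{x}r\text{ of }F_i\text{ and }x'\in A^O_{F_i}\\
&&&\text{with }e=M_O(x,x')\le k+\varepsilon_i .
\end{align*}
This is a BIA. By matching each transition with one it comes from, Player~2 pays at most $K+\varepsilon_in$ in $n$ rounds of $H(F_i,F_i')$. So $\dav(F_i,F_i')\le\varepsilon_i$.

If the $F_i'$ are incompatible, then $\Omega=\infty$. Otherwise Player~1 follows $\sigma$ in $H(S,F_1'\parallel\dots\parallel F_l')$, reading $t$ from the first coordinates of the implementation states. By induction, the counter of $F_i'$ equals $K$ plus the least total slack of $i$ over a suffix of the play so far, the empty suffix included. The slacks of a round depend only on the move, so the segment bound also applies to the play extended by the next move of $\sigma$. It follows that the sender always has the transition that $\sigma$ asks for. The receivers accept it, because a composition has no error states. Any other crash in $\Delta$ leaves Player~2 stuck. If there is no crash, she pays at least $\beta n-K$ in the first $n$ rounds. Hence $\Omega\ge\beta$, and so $\Omega\ge\Omega^*$.

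\mypara{Computability.}
There are finitely many $\tau$. If $\tau$ can crash, its supremum is $\infty$. Otherwise fix a nonempty, strongly connected set $U$ of reachable edges under $\tau$. Let $P_U$ be the rational polytope of nonnegative circulations on $U$ that have total mass $1$ and nonnegative total slack for every component. By Euler's theorem, the edge frequencies of the affordable closed walks with edge set exactly $U$ are the rational points of $P_U$ whose coordinates are all positive. Linear programming decides whether such a point exists. If one does, such points are dense in $P_U$, so the supremum of their mean prices is the maximum of a rational linear function on $P_U$. The supremum for $\tau$ is the largest of these finitely many maxima.
\end{proof}

\section{Case Studies}

The first study computes gains of contexts that process a faulty stream. In the second, the gain is infinite but the network has a useful guarantee.

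\subsection{Bit-Stream Encoders}

Take the port $I=\emptyset$, $O=\{0,1\}$. For $h=(h_0,\dots,h_r)\in\{0,1\}^{r+1}$, the encoder $G_h$ alternates between reading a bit $x_j$ and emitting the private output $\bar b$, where $b=h_0x_j\oplus\dots\oplus h_rx_{j-r}$. It stores the last $r$ bits, which are initially $0$. Confusing $0$ with $1$, or $\bar0$ with $\bar1$, costs $1$, and nothing else is confusable. Let $|h|$ be the number of ones in $h$.

In $\Gamma$, bits are safe only in the reading phase, and the two copies are always in the same phase. So there is no crash, and Player~2 has no choices. A flipped bit affects $|h|$ later outputs, which gives $C_n\le|h|E_n$. One flip in a stream of zeros gives a closed walk with $E=1$ and $C=|h|$. Hence $\gamma=|h|$. The factor $1+|h|$ is valid for both objectives, and optimal for limit averages. For the differential encoder $h=(1,1)$ it is $3$.

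The accumulator, which emits $x_1\oplus\dots\oplus x_j$, behaves differently. After one flip its two copies disagree forever unless another flip occurs. There is a reachable cycle with $E=0$ and $C>0$, so its gain is infinite.

\subsection{A Feedback Loop}

Let $k\ge2$ be even. Two components $F_1$ and $F_2$ take turns sending each other a number in $\{0,\dots,k\}$, over disjoint output alphabets. The first message is a $0$ from $F_1$, and the reply to $v$ is $\max(v-1,0)$. Confusing two outputs of the same component costs $1$, and nothing else is confusable.

As a context for the port of $F_1$, the automaton $F_2$ has infinite gain. After the fault $(0,k)$ its two copies send different shared outputs, and $\Gamma$ crashes. Nevertheless, Theorem~\ref{thm:net} gives
\[
\Omega=\min\bigl(1,\ k(\varepsilon_1+\varepsilon_2)\bigr).
\]
To see this, note that $S$ sends only zeros, so a round of $\Delta$ costs $1$ exactly when its message is nonzero. Both components take part in every message. A closed walk with $r$ messages, of which $n_i$ are faulty messages of $F_i$, is therefore affordable exactly when $n_i\le\varepsilon_ir$ for $i=1,2$. Each fault accounts for at most $k$ nonzero messages, which proves the upper bound.

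For the lower bound, call the sequence $k,k-1,\dots,1$ a burst. It needs one fault, and since $k$ is even, its sender is also the next to send. Take $n_1$ bursts, a zero, $n_2$ bursts, and an odd number of zeros. Such closed walks exist for every even length $r\ge k(n_1+n_2)+2$, and they have mean price $k(n_1+n_2)/r$. The affordable ones approach the stated value as $r$ grows.

\section{Conclusion}

\mypara{Summary.}
Composition can amplify interface simulation distances once errors reach shared actions. For limit averages and arbitrary error models, a finite game on the context determines the optimal amplification factor over all admissible pairs. For discounted sums with an infinite penalty for being stuck, the same game decides whether a linear bound exists, and whether composition is non-expansive for all discount factors. For a fixed network with exact inputs and rational tolerances, the worst-case limit-average distance is computable.

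\mypara{Future work.}
Two questions are left open. The first is the optimal constant for a fixed discount factor, where the extra rounds used by the testers are no longer negligible. The second is Theorem~\ref{thm:net} with confusable inputs, where input determinism prevents an implementation from offering all faulty answers at once.

\begin{thebibliography}{99}
\bibitem{AH01} L.~de Alfaro and T.~A. Henzinger. Interface automata. In \emph{ESEC/FSE}, 2001.
\bibitem{AH05} L.~de Alfaro and T.~A. Henzinger. Interface-based design. In \emph{Engineering Theories of Software Intensive Systems}, Springer, 2005.
\bibitem{AHKV98} R.~Alur, T.~A. Henzinger, O.~Kupferman and M.~Y. Vardi. Alternating refinement relations. In \emph{CONCUR}, 1998.
\bibitem{BGHJ09} R.~Bloem, K.~Greimel, T.~A. Henzinger and B.~Jobstmann. Synthesizing robust systems. In \emph{FMCAD}, pages 85--92, 2009.
\bibitem{BJK10} T.~Br\'azdil, P.~Jan\v{c}ar and A.~Ku\v{c}era. Reachability games on extended vector addition systems with states. In \emph{ICALP}, 2010.
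\bibitem{CCHR12} P.~\v{C}ern\'y, M.~Chmel\'ik, T.~A. Henzinger and A.~Radhakrishna. Interface simulation distances. In \emph{GandALF}, EPTCS 96, pages 29--42, 2012. arXiv:1210.2450.
\bibitem{CCHR14} P.~\v{C}ern\'y, M.~Chmel\'ik, T.~A. Henzinger and A.~Radhakrishna. Interface simulation distances. \emph{Theoretical Computer Science} 560:348--363, 2014.
\bibitem{CHR12} P.~\v{C}ern\'y, T.~A. Henzinger and A.~Radhakrishna. Simulation distances. \emph{Theoretical Computer Science} 413, 2012.
\bibitem{CDHR10} K.~Chatterjee, L.~Doyen, T.~A. Henzinger and J.-F. Raskin. Generalized mean-payoff and energy games. In \emph{FSTTCS}, 2010. Lemma numbers refer to arXiv:1007.1669.
\bibitem{DM23} U.~Dal Lago and M.~Murgia. Contextual behavioural metrics. In \emph{CONCUR}, 2023. arXiv:2307.07400.
\bibitem{DH84} R.~De Nicola and M.~Hennessy. Testing equivalences for processes. \emph{Theoretical Computer Science} 34, 1984.
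\bibitem{EM79} A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean payoff games. \emph{International Journal of Game Theory} 8, 1979.
\bibitem{FKLT14} U.~Fahrenberg, J.~K\v{r}et\'insk\'y, A.~Legay and L.-M. Traonouez. Compositionality for quantitative specifications. arXiv:1408.1256, 2014.
\bibitem{GLT16} D.~Gebler, K.~G. Larsen and S.~Tini. Compositional bisimulation metric reasoning with probabilistic process calculi. \emph{Logical Methods in Computer Science} 12(4), 2016.
\bibitem{HOS14} T.~A. Henzinger, J.~Otop and R.~Samanta. Lipschitz robustness of finite-state transducers. In \emph{FSTTCS}, 2014. arXiv:1404.6452.
\bibitem{TMD06} D.~C. Tarraf, A.~Megretski and M.~A. Dahleh. Input/output stability of systems over finite alphabets. In \emph{IEEE CDC}, 2006.
\bibitem{ZP96} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science} 158, 1996.
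\end{thebibliography}

\end{document}
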